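# Exceptional Points in Random Weighting Estimation of Kernel Density: A Sharp Lower Bound over All Probability Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_n$ be a kernel estimator of a density $f$ that is positive and has a bounded second derivative near an interval $I$. Let $D_n(x)$ be the Kolmogorov error of the random weighting approximation to the law of $\sqrt{nh_n}(f_n(x)-f(x))$. The kernel is Lipschitz, compactly supported and has no flat piece at a nonzero height, and $h_n$ is of order $n^{-\alpha}$, $1/3<\alpha<1$, up to a logarithmic factor. We find a constant $\Lambda_K$ with the following property. For every choice of nonnegative weights that sum to one and do not depend on the data or on $x$, the points where

$$\limsup_{n}\ \Big(\frac{f(x)nh_n}{\log(1/h_n)}\Big)^{1/2}D_n(x)\ge a\Lambda_K,\qquad 0<a\le 1,$$

almost surely form a residual subset of $I$ of Hausdorff dimension at least $1-a^2$. Dirichlet weights give dimension exactly $1-a^2$. No exchangeability or moment condition is imposed. For arbitrary real weights the lower bound holds with $1/12$ in place of $\Lambda_K$. Hence the rate of Gao and Zhong, required at all points simultaneously, cannot be improved by any such change of weights.

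**Keywords:** random weighting, kernel density estimation, lower bound, Hausdorff dimension, hypercontractivity.

## 1. Introduction

Random weighting, or the Bayesian bootstrap, goes back to Rubin [2] and Zheng [3]. Gao and Zhong [1] applied it with Dirichlet weights to the kernel density estimator. For $h_n=((\log n)^{1/2}/n)^{1/(1+\lambda)}$, their almost sure error bound can be written as $o(M_nr_n)$, where $M_n$ grows slowly and

$$r_n=\Big(\frac{\log n}{nh_n}\Big)^{1/2}.$$

Many other weights are available. There are consistency theorems for exchangeable weights [4], expansions that guide their choice [5], and strong approximations for weighted kernel estimators [6]. For the block bootstrap of a kernel estimator, the rate has been optimized over the tuning parameters [7]. These works concern specified families of schemes, and leave open whether other weights could do better.

For Dirichlet weights, as for Efron's bootstrap of a mean [8], the leading error comes from the estimated variance. At a point fixed in advance this obeys a law of the iterated logarithm [9], so there the logarithm in $r_n$ is wasteful. Over an interval the full logarithm appears [10]. Orey and Taylor [11] found the dimension of the points of exceptional oscillation of Brownian motion, and Deheuvels and Mason [12] did so for empirical increments. These are the closest earlier results, and our Theorem 3 adapts them.

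The main contribution is a matching lower bound over all probability weights, which to our knowledge is new. The law of the weights may be designed with full knowledge of $f$, so a minimax argument does not apply. The conditional distribution need not be close to normal or be a symmetric function of the sample, so expansions do not apply either. We show instead that weights which are accurate on most samples must react to a small tilt of the sampling density, and we determine the size of the reaction.

## 2. Theorems

Let $X_1,X_2,\dots$ be independent with density $f$, and let $I$ be a compact interval. All intervals below are nondegenerate. We assume throughout:

- (i) $f>0$ on $I$, and $f''$ exists and is bounded on a neighbourhood of $I$.
- (ii) $K$ is Lipschitz and vanishes outside $[-1,1]$, with $\int K=1$ and $\int uK(u)\,du=0$. For every $y\neq0$ the set $\{K=y\}$ has Lebesgue measure zero.
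- (iii) $h_n=c_0n^{-\alpha}(\log n)^{\alpha'}$, where $c_0>0$, $1/3<\alpha<1$ and $\alpha'\in\mathbb R$.

Condition (ii) covers the Epanechnikov, triangular and biweight kernels. Condition (iii) covers the bandwidths of [1] for $0<\lambda\le1$.

For each $n$, let $V=(V_1,\dots,V_n)$ be a random vector in $\mathbb R^n$, independent of the sample. Its law may depend on $n,f,K,h_n$ and $I$, but not on $x$. We speak of *probability weights* if $V_j\ge0$ and $\sum V_j=1$. Put

$$f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad \hat H_n(x)=\frac1{h_n}\sum_{j=1}^nV_jK\Big(\frac{x-X_j}{h_n}\Big),$$

$$D_n(x)=\sup_z\Big|P^*\{\sqrt{nh_n}(\hat H_n(x)-f_n(x))\le z\}-P\{\sqrt{nh_n}(f_n(x)-f(x))\le z\}\Big|,$$

where $P^*$ is probability given the sample. With $k_2=\int K^2$ and $k_4=\int K^4$, define

$$\rho_n(x)=\Big(\frac{\log(1/h_n)}{f(x)nh_n}\Big)^{1/2},\qquad \Lambda_K=\frac1{k_2}\Big(\frac{k_4}{4\pi e}\Big)^{1/2},$$

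$$\mathcal E(t)=\Big\{x\in I:\limsup_{n\to\infty}D_n(x)/\rho_n(x)\ge t\Big\}.$$

In Theorems 1 and 2, take $\Lambda=\Lambda_K$ for the class of probability weights, and $\Lambda=1/12$ for the class of all real weights.

**Theorem 1.** Let $a>0$ and $\kappa>a^2$. There is $n_0$ such that, for all $n\ge n_0$, all $x\in I$ and all weights in the class,

$$P\{D_n(x)>a\Lambda\rho_n(x)\}\ge h_n^{\kappa}.$$

**Theorem 2.** For every sequence of weights in the class, almost surely

$$\dim_H\big(\mathcal E(a\Lambda)\cap J\big)\ge1-a^2$$

for all $0<a<1$ and all intervals $J\subset I$. Moreover, $\mathcal E(\Lambda)$ almost surely contains a dense $G_\delta$ subset of $I$.

**Theorem 3.** For Dirichlet $D(1,\dots,1)$ weights, $P\{D_n(x)>a\Lambda_K\rho_n(x)\}=h_n^{a^2+o(1)}$ for every $a>0$ and $x\in I$. Almost surely,

$$\limsup_n\,\sup_{x\in I}\frac{D_n(x)}{\rho_n(x)}=\Lambda_K,\qquad \dim_H\mathcal E(a\Lambda_K)=1-a^2\quad(0<a\le1).$$

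Thus, among probability weights, Dirichlet weights minimize the dimension of the exceptional set at every level. Since $\rho_n\asymp r_n$, we also obtain the following.

**Corollary.** If $M_n\to\infty$, Dirichlet weights give $\sup_ID_n=o(M_nr_n)$ almost surely. If $M_n>0$ is bounded, then for any real weights the relation $D_n(x)=o(M_nr_n)$ almost surely fails on a residual subset of $I$ of dimension one.

## 3. Proof of Theorems

Write $h=h_n$, $m=nh$, $r=r_n$, $Y_j=K((x-X_j)/h)$ and $\sigma^2=f(x)k_2$. Let $\xi$ be standard normal, with distribution function $\Phi$ and density $\phi$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, $x$ or the weights. Put

$$w_j=\frac{nV_j-1}{\sigma\sqrt m},\qquad S=\sum_jw_jY_j=\frac{\sqrt m(\hat H_n-f_n)}{\sigma},\qquad d_n(x)=\sup_z|P^*\{S\le z\}-\Phi(z)|.$$

The variable $\sqrt m(f_n-f)$ has mean $O(\sqrt m\,h^2)$ and variance $\sigma^2+O(h)$. Since $nh^3\to0$, the Berry–Esseen theorem gives

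$$|D_n(x)-d_n(x)|\le Cm^{-1/2}=o(r).\tag{1}$$

We may therefore work with $d_n$. We use three published facts.

**Lemma 1.**

(a) [15] If $U_j$ are independent and $U_j'$ are independent copies, then
$$\sup_zP\Big\{z\le\sum U_j\le z+1\Big\}\le C\Big(\sum E\min\{(U_j-U_j')^2,1\}\Big)^{-1/2}.$$

(b) [16, Chapter 10] If $H$ is a polynomial of degree at most $l$ in independent signs whose means lie in $[-1/2,1/2]$, then $\|H\|_4\le C^l\|H\|_2$.

(c) [17] If $(U_j,U_j')$ are independent, identically distributed pairs, the maximal correlation between $(U_j)_{j\le n}$ and $(U'_j)_{j\le n}$ equals that between $U_1$ and $U_1'$.

To measure the size of $w\in\mathbb R^n$, let $\tau_j=\max(-1,\min(w_j,1))$ and

$$Q_1=h\sum\tau_j,\qquad Q_2=h\sum\tau_j^2,\qquad Q_3=h\sum|\tau_j|^3,\qquad N=|Q_1|+Q_2.$$

**Lemma 2.** There are $\delta_0>0$ and a nonincreasing function $\eta$ with $\eta(L)\to0$ as $L\to\infty$ such that the following holds for large $n$ and all $x\in I$. If the common density of the $X_j$ is within $\delta_0$ of $f(x)$ on $[x-h,x+h]$, then every fixed $w$ satisfies
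$$P\{|S|\le N^{1/8}\}\le\eta(N).$$

**Proof.** For small $\delta_0$ we have $EY_1\ge ch$ and $ch\le P\{Y_1>1/4\}\le P\{Y_1\ne0\}\le Ch$. We may assume that $N$ is large.

Suppose $Q_2\ge N^{1/2}$. For $U_j=w_jY_j$, the sum in Lemma 1(a) is at least $cQ_2$. The probability in question is then at most $CN^{1/8}N^{-1/4}$.

Suppose $Q_2<N^{1/2}$. Let $A=\{j:|w_j|\le N^{1/4}\}$ and $S_0=\sum_Aw_jY_j$. Then

$$\Big|h\sum_Aw_j-Q_1\Big|\le N^{1/4}Q_2\le N^{3/4},\qquad h\sum_Aw_j^2\le N^{1/2}Q_2\le N.$$

Hence $|ES_0|\ge cN$ and $\operatorname{Var}S_0\le CN$, so $P\{|S_0|\le N^{1/8}\}\le C/N$.

If $S\neq S_0$, some $j\notin A$ has $Y_j\ne0$. Condition on the first such index $j$ and on all the other $Y$'s. The event $|S|\le N^{1/8}$ confines $Y_j$ to an interval of length at most $2N^{-1/8}$. The law of $Y_j$ given $Y_j\neq0$ is at most $C$ times the image under $K$ of Lebesgue measure on $\{K\ne0\}$. By (ii) this finite measure has no atoms, so its mass on such intervals tends to zero uniformly as $N\to\infty$. ∎

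The next lemma is a variant of the Frostman-type lemma of Persson and Reeve [14]. Write $\mathcal I_s(\varphi)=\iint_{I^2}|x-y|^{-s}\varphi(x)\varphi(y)\,dx\,dy$.

**Lemma 3.** Let $0<s<1$. Let $O_n$ be open in $I$, and let $\varphi_n\ge0$ be bounded Borel functions vanishing outside $O_n$. Suppose $\varphi_n\,dx\to dx$ weakly on $I$ and $\sup_n\mathcal I_s(\varphi_n)<\infty$. Then $\dim_H(J\cap\limsup O_n)\ge s$ for every interval $J\subset I$.

**Proof.** Since $\mathcal I_s$ is continuous on $L^2(I)$, we may take each $\varphi_n$ continuous with compact support in $O_n$. Fix $0<t<s$. For continuous $\psi\geq0$ we have $\int\psi\varphi_n\to\int\psi$. Also $\mathcal I_t(\psi\varphi_n)\to\mathcal I_t(\psi)$, because the region $|x-y|<\delta$ contributes $O(\delta^{s-t})$ uniformly in $n$.

Start from a continuous probability density $\psi_0$ supported in $J$. Choose $n_1<n_2<\cdots$ so that $\psi_l=\psi_{l-1}\varphi_{n_l}$ has integral in $(1/2,2)$ and $\mathcal I_t(\psi_l)<\mathcal I_t(\psi_0)+1$. A weak limit point of $\psi_l\,dx$ is a nonzero measure of finite $t$-energy carried by $J\cap\bigcap_lO_{n_l}$. This set therefore has dimension at least $t$. ∎

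For a nonzero, compactly supported Lipschitz function $G$, put

$$W_n(x)=\sum_{j\le n}\Big[G\Big(\frac{x-X_j}h\Big)-EG\Big(\frac{x-X_j}h\Big)\Big],\qquad Z_n^G(x)=\frac{W_n(x)}{\|G\|_2\sqrt{2f(x)m\log(1/h)}}.$$

Bernstein's inequality gives, for each $b>0$ and uniformly on $I$,

$$P\{|Z_n^G(x)|>b\}\le h^{b^2+o(1)}.\tag{2}$$

The following bounds are of the type in [10, 12]. They hold for any $0<\alpha<1$.

**Lemma 4.** Almost surely, $\limsup_n\sup_I|Z_n^G|\le1$, and $\dim_H\{x\in I:\limsup_n|Z_n^G(x)|\ge a\}\le1-a^2$ for all $0<a\le1$.

**Proof.** Fix a small $\delta>0$. Let $n_l=\lceil l^{1/\delta}\rceil$, and take a grid in $I$ of mesh $\ell_l=h_{n_l}n_l^{-\delta}$. Let $n_l\le n<n_{l+1}$, and let $y$ be a grid point within $2\ell_l$ of $x$. Then $W_n(x)-W_{n_l}(y)$ is a sum of bounded, centred, independent variables of total variance at most $Cmn^{-\delta}$. By Bernstein's inequality, its modulus exceeds $\sqrt m$ with probability at most $2\exp(-n^c)$.

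Take a union bound over $x$ in a grid of mesh $n^{-2}$, and note that $W_n$ has Lipschitz constant $O(n^2)$. It follows that, almost surely, $W_n(x)=W_{n_l}(y)+O(\sqrt m)$ uniformly over $|x-y|\le\ell_l$.

By (2), for $0\le s\le1$,

$$E\sum_l\sum_y\ell_l^{\,s}\,\mathbf 1\{|Z^G_{n_l}(y)|>b\}\le\sum_ln_l^{(\alpha+\delta)(1-s)-\alpha b^2+o(1)}.$$

This is finite if $s>1-b^2$ and $\delta$ is small. Taking $s=0$ and $b>1$ gives the first claim. For $b<a$, the intervals $[y-\ell_l,y+\ell_l]$ counted in the sum cover each point of the second set infinitely often. Letting $b$ and $s$ run through the rationals gives the second claim. ∎

**Proof of Theorem 1.** Suppose the assertion fails for $d_n$. Along a subsequence there are then points $x=x_n\in I$ and weights such that the set of samples

$$B=\{d_n(x)>a\Lambda\rho\},\qquad\rho=\rho_n(x),$$

has probability less than $h^\kappa$. In particular, $S$ converges in law to $\xi$. Fix $b$ with $a<b<\sqrt\kappa$.

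*Step 1. Tilting the density.* Take $G=K^2$ for probability weights and $G=\mathbf 1_{[-1,1]}$ for real weights. Put

$$s(X)=G\Big(\frac{x-X}h\Big)-EG\Big(\frac{x-X_1}h\Big),\qquad\theta=\frac{\sqrt2\,b\rho}{\|G\|_2}.$$

For $|\vartheta|\le\theta$, let $P_\vartheta$ denote sampling from the density $(1+\vartheta s)f$. We have $n\theta^2Es^2/2=(b^2+o(1))\log(1/h)$. For fixed $q>1$, the $q$th moment of $dP_{\pm\theta}/dP$ is therefore $h^{-q(q-1)b^2+o(1)}$. Hölder's inequality with $1<q<\kappa/b^2$ gives, for some $\varepsilon>0$ and large $n$,

$$P_{\pm\theta}(B)\le h^{(q-1)(\kappa/q-b^2)+o(1)}\le n^{-\varepsilon}.\tag{3}$$

Fix $0<\nu<\varepsilon/8$ so small that $rn^{2\nu}\to0$.

*Step 2. The structure of the weights.* For a large constant $L_0$, Lemma 2 shows that every $w$ with $N>L\ge L_0$ satisfies $P(\{|S|>L^{1/8}\}\setminus B)\ge1/2$. Outside $B$ we have $P^*\{|S|>L^{1/8}\}\le P\{|\xi|>L^{1/8}\}+Cr$. By Fubini's theorem,

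$$P\{N>L\}\le C\big(e^{-L^{1/4}/2}+r\big),\qquad L\ge L_0.$$

Thus $N$ is tight, and

$$P\{N>n^\nu\}\le Cr,\qquad E[N;\,L<N\le n^\nu]\le C(L^{-1}+rn^\nu).\tag{4}$$

Next we show that $h\,\#\{j:|w_j|>\delta\}\to0$ in probability for each $\delta>0$. Otherwise, along a further subsequence, there are $\lceil\delta'/h\rceil$ such weights of one sign with probability bounded below, for some $\delta'>0$. Fix such a $w$, and let $S_1$ be the part of $S$ coming from these indices.

There is $c_1\in(0,1)$ such that, for every fixed $l$ and large $n$,

$$P\{S_1=0\}\ge c_1,\qquad P\{|S_1|\ge l\delta/4\}\ge c_1^{l+1}/l!.$$

For the second bound, require exactly $l$ of these $Y_j$ to be nonzero, all exceeding $1/4$. Conditioning on $S-S_1$ gives $P\{|S|\ge l\delta/8\}\ge c_1^{l+1}/l!$. For large $l$ this contradicts the normal limit of $S$.

Since $Q_3\le\delta Q_2+h\,\#\{j:|w_j|>\delta\}$, we conclude that $Q_3\to0$ in probability. Passing to a subsequence, we may also assume that

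$$(\mu_w,v_w):=\big(f(x)Q_1,\ f(x)k_2Q_2\big)\longrightarrow(\mu,v)\quad\text{in law}.$$

*Step 3. The mean reaction to the tilt.* For fixed $w$, let

$$\psi_j=E_\vartheta e^{itw_jY_1},\qquad\chi_j=E\big[s(X_1)(e^{itw_jY_1}-1)\big],\qquad\Psi_\vartheta=\prod_j\psi_j.$$

Then $\partial_\vartheta\Psi_\vartheta=\Psi_\vartheta\sum\chi_j/\psi_j$. For $t$ in a bounded set we have $|\psi_j-1|+|\chi_j|\le Ch|\tau_j|$ and

$$\big|e^{itw_jY_1}-1-it\tau_jY_1+\tfrac12t^2\tau_j^2Y_1^2\big|\le C|\tau_j|^3\,\mathbf 1\{Y_1\ne0\}.$$

Replacing $\sum\log\psi_j$ by $\sum(\psi_j-1)$, or $\sum\chi_j/\psi_j$ by $\sum\chi_j$, costs $O(hQ_2)$. Consequently $|\partial_\vartheta\Psi_\vartheta|\le CN$ for every $w$.

Put $\gamma_1=\int GK$ and $\gamma_2=\int GK^2/k_2$. For fixed $L$, the same estimates give, uniformly over $N\le L$, $|\vartheta|\le\theta$ and bounded $t$,

$$\begin{aligned}\Psi_\vartheta&=e^{it\mu_w-t^2v_w/2}+O(Q_3)+o(1),\\ \partial_\vartheta\Psi_\vartheta&=\big(it\gamma_1\mu_w-\tfrac12t^2\gamma_2v_w\big)e^{it\mu_w-t^2v_w/2}+O(Q_3)+o(1).\end{aligned}\tag{5}$$

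Take $\xi$ independent of $(\mu,v)$. The first line, with $\vartheta=0$, shows that

$$Z=\mu+\sqrt v\,\xi\ \text{ is standard normal}.\tag{6}$$

In particular $E\mu^2+Ev=1$.

Let $g(z)=\int\hat g(t)e^{itz}dt$ be a real Schwartz function with $\hat g$ compactly supported, and let $F=E^*g(S)$. Constants may now depend on $g$.

By (4) and Lemma 2, weights with $N>n^\nu$ contribute $O(r)\cdot o(1)$ to $E_{\pm\theta}F$. Weights with $L<N\le n^\nu$ contribute at most $C\theta(L^{-1}+rn^\nu)$ to $|E_\theta F-E_{-\theta}F|$. For $N\le L$, integrate (5) over $\vartheta$, $t$ and $w$. Letting $n\to\infty$ and then $L\to\infty$, we obtain

$$\frac{E_\theta F-E_{-\theta}F}{2\theta}\to E\big[\gamma_1\mu g'(Z)+\tfrac12\gamma_2vg''(Z)\big]=E\big[(\gamma_1\mu+\tfrac12\gamma_2\sqrt v\,\xi)g'(Z)\big]=:\Gamma(g).\tag{7}$$

The equality is Gaussian integration by parts.

*Step 4. Rare samples cannot produce this reaction.* Put $u=a\Lambda\rho\|g'\|_1$. Outside $B$ we have $|F-Eg(\xi)|\le u$. We claim that

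$$|E_\theta F-E_{-\theta}F|\le2u+o(r).\tag{8}$$

This does not follow from (3) alone, because $n^{-\varepsilon}$ may be much larger than $r$.

Let $p=n^{-2\nu}$. Construct pairs $(X_j^+,X_j^-)$ independently over $j$. With probability $1-p$, the two entries are equal and have density $f$. With probability $p$, they are independent with densities $(1\pm\theta s/p)f$. The samples $X^\pm$ then have laws $P_{\pm\theta}$. Let $S^\pm$ and $F^\pm$ be the corresponding values of $S$ and $F$.

Let $\mathcal U$ be the $\sigma$-field generated by the unordered pairs, whose members we write as $X_j'\le X_j''$. Let $e_j$ be the sign of $X_j^+-X_j^-$, with ties decided by a fair coin. Given $\mathcal U$, these signs are independent, with means

$$\beta_j=\frac{(\theta/p)\,(s(X_j'')-s(X_j'))}{1-(\theta/p)^2s(X_j')s(X_j'')},\qquad|\beta_j|\le C\theta/p\le\tfrac12.$$

We can write $Y_j^\pm=\bar Y_j\pm e_jy_j$, with $\bar Y_j$ and $y_j$ measurable for $\mathcal U$. The pairs $(\beta_j,y_j)$ are independent and identically distributed, with $|y_j|\le C$ and $P\{y_j\ne0\}\le Cph$. Moreover,

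$$e^{itS^\pm}=e^{it\sum w_j\bar Y_j}\prod_j\big(\cos(tw_jy_j)\pm ie_j\sin(tw_jy_j)\big).\tag{9}$$

We draw two consequences from (9), for $N\le n^\nu$ and $t$ in the support of $\hat g$.

First, expand (9) in the conditionally orthogonal products $\prod_{j\in A}(e_j-\beta_j)$. The part of degree greater than $l$ has second moment at most

$$E\sum_{|A|>l}\prod_{j\in A}\sin^2(tw_jy_j)\le\sum_{k>l}\frac{(CpQ_2)^k}{k!}\le\frac Cn,\qquad l=\lceil1/\nu\rceil.$$

Integrate over $t$ and $w$ using Minkowski's inequality, take real parts, and bound the contribution of $N>n^\nu$ by (4). This gives

$$F^\pm-Eg(\xi)=H^\pm+R^\pm,\qquad\|R^\pm\|_2\le Cr,\tag{10}$$

where $H^\pm$ are polynomials of degree at most $l$ in the signs, with $\mathcal U$-measurable coefficients.

Second, let $z_j=\cos(tw_jy_j)+i\beta_j\sin(tw_jy_j)$ and $\omega_j=t\beta_jy_j\tau_j$. Then

$$|z_j-e^{i\omega_j}\cos(tw_jy_j)|\le C|\beta_j|\tau_j^2\,\mathbf 1\{y_j\ne0\}.$$

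This follows from Taylor's formula when $|w_j|\le1$ and is immediate otherwise. Both numbers being compared have modulus at most one, so

$$\big|E[e^{itS^+}-e^{itS^-}\mid\mathcal U]\big|=2\Big|\operatorname{Im}\prod z_j\Big|\le2\Big|\sum\omega_j\Big|+\frac{C\theta}p\sum\tau_j^2\mathbf 1\{y_j\ne0\}.$$

The first sum has mean $O(\theta|Q_1|)$ and variance $O(\theta^2Q_2/p)$. The second sum has mean and variance $O(pQ_2)$. Since $pN\le1$, the right side has $L^2$ norm $O(\theta/p)$. Integrating and using (4) again, we find

$$\Delta:=E[F^+-F^-\mid\mathcal U],\qquad\|\Delta\|_2\le Crn^{2\nu}.\tag{11}$$

Now let $B'=\{X^+\in B\}\cup\{X^-\in B\}$ and $\Omega=\{P(B'\mid\mathcal U)\le n^{-\varepsilon/2}\}$. By (3), $P(\Omega^c)\le2n^{-\varepsilon/2}$. Hence (11) gives

$$E[|\Delta|;\Omega^c]\le Crn^{2\nu-\varepsilon/4}=o(r).$$

On $\Omega$, write $\|\cdot\|_{\mathcal U}$ for the conditional $L^2$ norm. Split $H^\pm$ over $B'$ and its complement. Hölder's inequality and Lemma 1(b) give

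$$\|H^\pm\|_{\mathcal U}\le u+\|R^\pm\|_{\mathcal U}+C^ln^{-\varepsilon/8}\|H^\pm\|_{\mathcal U}.$$

Since $l$ is fixed, $\|F^\pm-Eg(\xi)\|_{\mathcal U}\le2u+3\|R^\pm\|_{\mathcal U}$ for large $n$. Splitting over $B'$ once more, we have on $\Omega$

$$\big|E[F^\pm\mid\mathcal U]-Eg(\xi)\big|\le u+n^{-\varepsilon/4}\big(2u+3\|R^\pm\|_{\mathcal U}\big).$$

By (10), $E[|\Delta|;\Omega]\le2u+o(r)$. As $E\Delta=E_\theta F-E_{-\theta}F$, this proves (8).

*Step 5. The contradiction.* From (7) and (8),

$$\sqrt2\,b\,|\Gamma(g)|\le a\Lambda\|G\|_2\|g'\|_1.\tag{12}$$

With $\Gamma$ given by the last expression in (7), this extends to all compactly supported Lipschitz $g$. Indeed, convolution with a band-limited Schwartz approximate identity approximates $g'$ in both $L^1$ and $L^2$.

For probability weights, $\sum w_j=0$ and $w_j\ge-1/(\sigma\sqrt m)\ge-1$. Thus $\tau_j\le w_j$, so $Q_1\le0$ and $\mu\le0$. By (6), $E\mu=0$, and hence $\mu=0$. Therefore

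$$\Gamma(g)=\frac{k_4}{2k_2}E[Zg'(Z)].$$

Take $g'=\mathbf 1_{[1,1+\delta]}-\mathbf 1_{[-1-\delta,-1]}$ and let $\delta\to0$. Then $\Gamma(g)/\|g'\|_1\to k_4\phi(1)/(2k_2)$. Since $\|G\|_2=\sqrt{k_4}$ and $\phi(1)=(2\pi e)^{-1/2}$, inequality (12) becomes $b\Lambda_K\le a\Lambda_K$. This contradicts $b>a$.

For real weights, $\gamma_1=\gamma_2=1$ and $\|G\|_2=\sqrt2$. The variable $Z'=\mu-\sqrt v\,\xi$ has the same law as $Z$, and

$$\Gamma(g)=E\big[(\tfrac34Z+\tfrac14Z')g'(Z)\big].$$

Take $g'(z)=z\mathbf 1\{|z|\le2\}$, so that $\|g'\|_1=4$. With $e_0=E[Z^2;|Z|\le2]=0.7385\ldots$, the Cauchy–Schwarz inequality gives $\Gamma(g)\ge\frac34e_0-\frac14\sqrt{e_0}>\frac13$. Now (12) gives $b/3<a/3$, again a contradiction.

The assertion therefore holds for $d_n$. By (1), applied with a slightly larger $a$, it holds for $D_n$. ∎

**Proof of Theorem 2.** We use a second moment argument of the kind familiar for limsup random fractals [13]. Fix $a>0$ and $a^2<\kappa<1$, and put

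$$O_n=\{x\in I:d_n(x)>a\Lambda\rho_n(x)\},\qquad\varphi_n(x)=\frac{\mathbf 1\{x\in O_n\}}{P\{x\in O_n\}}.$$

The distance $d_n(x)$ is the supremum of $|E^*g(S)-Eg(\xi)|$ over a countable family of continuous monotone functions $g:\mathbb R\to[0,1]$. Each of these expressions is continuous in $x$ and in the sample. Thus $O_n$ is open in $I$ and $\varphi_n$ is jointly measurable. We have $E\varphi_n(x)=1$, and Theorem 1 for $d_n$ gives $\varphi_n\le h^{-\kappa}$. Hence $\operatorname{Var}\varphi_n(x)\le h^{-\kappa}$.

Suppose $|x-y|>2h$. Let $U$ and $U'$ be square integrable functions of $Y_1(x)$ and $Y_1(y)$ respectively, shifted so that they vanish when their arguments do. Then $UU'=0$. The Cauchy–Schwarz inequality gives $(EU)^2\le Ch\operatorname{Var}U$, and likewise for $U'$. Their correlation is therefore at most $Ch$ in modulus. By Lemma 1(c),

$$|\operatorname{Cov}(\varphi_n(x),\varphi_n(y))|\le\begin{cases}h^{-\kappa},&|x-y|\le2h,\\ Ch^{1-\kappa},&|x-y|>2h.\end{cases}$$

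It follows that $\operatorname{Var}\int_J\varphi_n\le Ch^{1-\kappa}$ for every interval $J\subset I$, and that $E\,\mathcal I_{1-\kappa}(\varphi_n)\le C$.

Along $n=2^l$, the Borel–Cantelli lemma shows that $\varphi_n\,dx\to dx$ weakly, almost surely. By Fatou's lemma, the energies are almost surely bounded along a further, random, subsequence. Lemma 3 gives

$$\dim_H(J\cap\limsup O_n)\ge1-\kappa\quad\text{for every }J.$$

By (1), $\limsup O_n\subset\mathcal E(a\Lambda)$. Taking rational $a$ and $\kappa$, and using the monotonicity of $\mathcal E$, proves the dimension bound for all $a$.

Each set $\limsup O_n$ is also a dense $G_\delta$. By Baire's theorem so is their intersection over rational $a<1$, and it lies in $\mathcal E(\Lambda)$. ∎

**Proof of Theorem 3.** Write $V_j=\zeta_j/\sum_k\zeta_k$ with independent standard exponential variables $\zeta_j$. Let

$$\hat\sigma^2=\frac1m\sum(Y_j-hf_n)^2=\frac1m\sum Y_j^2-hf_n^2.$$

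Fix $b>0$, and suppose that $|Z_n^K(x)|\le b$ and $|Z_n^{K^2}(x)|\le b$. Then

$$\frac{\hat\sigma^2}{\sigma^2}-1=\frac{\sqrt{2k_4}}{k_2}\rho_n(x)Z_n^{K^2}(x)+O(h).$$

With $b_j=Y_j-hf_n-z\sqrt{h/n}$, the event $\sigma S\le z$ is the event $\sum(\zeta_j-1)b_j\le z\sqrt m$. Also $\sum b_j^2=m(\hat\sigma^2+z^2/n)$. For $|z|\le m^{1/4}$ the $b_j$ are bounded and $z^2/n\le m^{-1/2}$, so the Berry–Esseen theorem gives

$$P^*\{\sigma S\le z\}=\Phi(z/\hat\sigma)+O(m^{-1/2}).$$

Monotonicity extends this to all $z$. Since

$$\sup_z|\Phi(z/\sqrt{1+t})-\Phi(z)|=\tfrac12\phi(1)|t|+O(t^2),\tag{13}$$

we obtain from (1), uniformly on $I$,

$$D_n(x)=\Lambda_K\rho_n(x)|Z_n^{K^2}(x)|+O(m^{-1/2}).$$

The three upper bounds now follow from (2) and Lemma 4. The lower bounds are given by Theorems 1 and 2. ∎

The Corollary follows from Theorem 3 and from Theorem 2 with $a\downarrow0$.

**Remark 1.** Nonnegativity is needed for the constant $\Lambda_K$. Suppose $f=f_0$ is constant on $I$. Let $\zeta$ be $N(0,k_2/f_0)$, let $U$ be an independent uniform index, and put

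$$V_j=\frac1n+\frac{\zeta}{\sqrt m}\Big(\frac1n-\mathbf 1\{j=U\}\Big).$$

These weights sum to one, and $\sigma S=\zeta(f_n(x)-Y_U/h)$. Lemma 4, applied to a Lipschitz majorant of $\mathbf 1_{[-1,1]}$, shows that almost surely $P^*\{Y_U\ne0\}=O(h)$ uniformly on $I$. Then (13) and Lemma 4 give

$$\limsup_n\sup_ID_n/\rho_n\le\sqrt{k_2/(\pi e)}\quad\text{a.s.}$$

This is smaller than $\Lambda_K$ when $k_4>4k_2^3$. An example is $K(u)=(1-\delta^{2/3})(1-|u|)_++\delta^{-1/3}(1-|u|/\delta)_+$ with $\delta$ small.

**Remark 2.** The obstruction belongs to random weighting rather than to the estimation problem. Let $\tilde f$ be the kernel estimator with bandwidth $n^{-1/5}$. By Lemma 4, $\sup_I|\tilde f-f|=O(n^{-2/5}\sqrt{\log n})$ almost surely. The approximation $N(0,k_2\tilde f(x))$ therefore has error $O(m^{-1/2})=o(r_n)$ uniformly on $I$.

## 4. Conclusions

Under conditions (i)–(iii), no weights chosen independently of the data and of $x$ can remove the logarithm from the rate of Gao and Zhong at all points of an interval. Among probability weights, the Dirichlet choice has the best worst-point constant and the smallest dimension of exceptional points at every level. Signed weights can lower the constant for some kernels and densities, but never below $1/12$. We have not determined the exact constant for signed weights, or for kernels with flat pieces.
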